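# A short proof of "facet" separation with one linear program

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ be a polyhedron with the origin in its relative interior, and let $x^*\notin P$. Conforti and Wolsey showed that one linear program separates $x^*$ from $P$. If $x^*\notin\operatorname{aff}(P)$, its unbounded rays give equations of $P$. Otherwise its optimal solutions support $P$ at the point where the segment from the origin to $x^*$ leaves $P$, and for almost every such $x^*$ they define a facet. We prove their theorem by a ratio test and one chain of two inequalities. The proof uses no polarity, homogenization or complementary slackness, and Farkas' lemma serves only to write the linear program with multipliers.

**Keywords** Integer programming · Separation problem · Polyhedra · Facets · Ratio test

**Mathematics Subject Classification** 90C05 · 90C57

## 1 Introduction

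A cutting plane algorithm must repeatedly decide whether a point $x^*$ belongs to a polyhedron $P$ and, if it does not, produce a valid inequality that cuts it off. The most desirable inequalities are those that define a facet of $P$ and those that hold with equality on all of $P$, that is, define the improper face.

Conforti and Wolsey [3] look for such an inequality $\gamma x\le\gamma_0$ by maximizing the violation $\gamma x^*-\gamma_0$ under the normalization $-1\le\gamma_0\le 1$. Their main theorem [3, Theorem 1] describes the unbounded rays and the optimal face of this LP when $0\in\operatorname{relint}(P)$. We give a short proof of the complete theorem. As in [3], $P$ may be unbounded, need not be pointed or full-dimensional, and may be described with redundant inequalities.

Section 2 introduces the LPs and Sect. 3 outlines the argument. Section 4 proves the theorem and the statement that a facet is obtained almost surely. Section 5 treats other positions of the origin and extended formulations. We close with two examples and some remarks.

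### 1.1 Relation to earlier work

The results proved here, and their interpretation in terms of the segment from $0$ to $x^*$, are due to Conforti and Wolsey [3]. Their proof compares the homogenization of $P$ with the cone generated by $P$, classifies the solutions of a dual LP, and then obtains the optimal face from strong duality and complementary slackness.

Buchheim, Liers and Oswald [2] had already obtained facets of a polytope from a single LP, and Walter [11] gives an LP whose basic optimal solutions yield a facet or an improper face. Ota, Fukasawa and Kazachkov [6, Theorem 2] derive a statement of this type from polarity, for an epigraph arising in Benders' method. These results select a suitable solution of the LP, whereas the theorem of [3] describes all the optimal solutions.

Brandenberg and Stursberg [1] give an alternative proof for the method of [3] in the setting of Benders' method, and present it as arguably simpler. They build on the work of Cornuéjols and Lemaréchal [4] on the reverse polar. Their route expresses the reverse polar as a linear image of the relaxed alternative polyhedron, exchanges the objective with the normalization, and relates vertices of the reverse polar to facets.

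The closest ideas to ours come from convex programming. Veinott [10] cuts with a constraint that is active where the segment from an interior point to $x^*$ leaves the feasible set. Serrano, Schwarz and Gleixner [9, Proposition 7 and Lemma 8] explain this cut through the gauge function of a convex set with the origin in its interior. Our ratio test, the one familiar from the simplex method, evaluates this gauge at points outside $P$. Our chain of inequalities is the elementary half of the classical duality between a gauge and the support function of the polar [7, Sect. 14].

We claim no novelty for these ingredients. Our contribution is the proof: the row that wins the ratio test is itself an optimal solution, and the chain that shows this also determines the optimal face. None of the auxiliary cones, polar sets or duality theorems above is then needed.

## 2 The separation problem as a linear program

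Throughout, $P=\{x\in\mathbb R^n: Ax\le b\}$ is nonempty, and we call the inequalities $a^ix\le b_i$ of this finite system its *rows*. Let

$$\Gamma^{<>}(P)=\{(\gamma,\gamma_0):\ \gamma x\le\gamma_0\ \text{ for all }x\in P,\ \ -1\le\gamma_0\le1\}.$$

Given $x^*\in\mathbb R^n$, the *separation LP* is

$$\max\{\gamma x^*-\gamma_0:\ (\gamma,\gamma_0)\in\Gamma^{<>}(P)\}.\tag{1}$$

The affine form of Farkas' lemma [8, Corollary 7.1h] states that $\gamma x\le\gamma_0$ is valid for the nonempty polyhedron $P$ if and only if $\gamma=uA$ and $ub\le\gamma_0$ for some $u\ge0$. So (1) can be written as

$$\max\{\gamma x^*-\gamma_0:\ \gamma=uA,\ \ ub\le\gamma_0,\ \ -1\le\gamma_0\le1,\ \ u\ge0\}.\tag{2}$$

Following [3], we record only the components $(\gamma,\gamma_0)$ of a solution or ray of (2), and so do not distinguish (2) from (1). An *unbounded ray* is a vector $(\gamma,\gamma_0)$ with $\gamma x^*-\gamma_0>0$ whose nonnegative multiples all lie in $\Gamma^{<>}(P)$.

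The theorem also concerns the one-variable program

$$\min\{|\psi-1|:\ Ax^*\le b\psi,\ \ \psi\ge0\}.\tag{3}$$

This is the dual of (2), but we do not use that fact. We use only that a number $\psi>0$ is feasible for (3) if and only if $x^*/\psi\in P$. Programs (1), (2) and (3) are numbered (6), (7) and (8) in [3].

## 3 Outline of the proof

When $0\in P$ we have $b\ge0$, so (3) can be solved by inspection. A row with $b_i=0$ does not involve $\psi$, and a row with $b_i>0$ gives a lower bound on $\psi$.

If $x^*$ violates a row of the first kind, that row is an unbounded ray of (1). Otherwise, if $x^*\notin P$, the largest lower bound $\psi^*$ exceeds 1 and gives a point $y^*=x^*/\psi^*$ of $P$. Evaluating a valid inequality at $y^*$ bounds its violation at $x^*$, and the row that gave $\psi^*$ attains the bound. When $0\in\operatorname{relint}(P)$, the optimal solutions can fail to define a facet only if two essentially different rows give the same largest lower bound.

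## 4 Analysis of the linear programs

The following is Theorem 1 of [3], with an explicit formula for $\psi^*$.

**Theorem 1** *Assume $0\in\operatorname{relint}(P)$.*

1. *Program (3) is infeasible if and only if $x^*\notin\operatorname{aff}(P)$. In this case (1) has an unbounded ray, and every unbounded ray $(\gamma,\gamma_0)$ satisfies $\gamma_0=0$, $\gamma x^*>0$ and $\gamma x=0$ for all $x\in P$.*

2. *If $x^*\in\operatorname{aff}(P)$, the unique optimal solution of (3) is*
$$\psi^*=\max\big(\{1\}\cup\{a^ix^*/b_i:\ b_i>0\}\big).\tag{4}$$
*We have $\psi^*=1$ if $x^*\in P$, and $\psi^*>1$ otherwise. In the latter case $y^*:=x^*/\psi^*$ lies on the relative boundary of $P$, the optimal value of (1) is $\psi^*-1$, and the optimal face of (1) is*
$$F=\{(\gamma,1)\in\Gamma^{<>}(P):\ \gamma y^*=1\}.$$

*Proof* As $0\in\operatorname{relint}(P)$, we have $b\ge0$, the set $L:=\operatorname{aff}(P)$ is a linear space, and

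$$x\in L\iff x/\psi\in P\ \text{ for all sufficiently large }\psi.\tag{5}$$

In (3), a row with $b_i=0$ reads $a^ix^*\le0$ and a row with $b_i>0$ reads $\psi\ge a^ix^*/b_i$.

1\. If some row has $b_i=0<a^ix^*$, then (3) is infeasible and $(a^i,0)$ is an unbounded ray. If no row does, every large $\psi$ is feasible. By (5), these two cases are $x^*\notin L$ and $x^*\in L$ respectively.

For any unbounded ray, the bounds on $\gamma_0$ force $\gamma_0=0$. Thus $\gamma x^*>0$, and $\gamma x\le0$ on $P$. By (5), $\gamma x\le 0$ on $L=-L$, so $\gamma x=0$ on $L$.

2\. The feasible value of $\psi$ nearest to 1 is (4), and it equals 1 exactly when $Ax^*\le b$. Suppose $\psi^*>1$ and let row $k$ attain the maximum in (4). Then $y^*\in P$ and $a^ky^*=b_k>0$. Hence $\lambda y^*\in L\setminus P$ for all $\lambda>1$, so $y^*$ is on the relative boundary. Every $(\gamma,\gamma_0)\in\Gamma^{<>}(P)$ satisfies

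$$\gamma x^*-\gamma_0\;=\;\psi^*\gamma y^*-\gamma_0\;\le\;(\psi^*-1)\gamma_0\;\le\;\psi^*-1.\tag{6}$$

Equality holds throughout if and only if $\gamma y^*=\gamma_0=1$, that is, $(\gamma,\gamma_0)\in F$. Since $(a^k/b_k,1)\in F$, the optimal value is $\psi^*-1$ and the optimal face is $F$. □

### 4.1 A facet for almost every point

Let $L$ be the linear span of $P$, which equals $\operatorname{aff}(P)$ in the setting of Theorem 1. For any two rows $i,k$ define

$$L_{ik}=\{x\in L:\ b_k\,a^ix=b_i\,a^kx\},$$

and let $N$ be the union of those $L_{ik}$ that differ from $L$. Then $N$ is a finite union of hyperplanes of $L$, so it has Lebesgue measure zero in $L$. It does not depend on $x^*$.

**Proposition 1** *Assume $0\in\operatorname{relint}(P)$ and $x^*\in\operatorname{aff}(P)\setminus(P\cup N)$. Then all optimal solutions of (1) define one and the same facet of $P$.*

*Proof* Take $y^*$ and $k$ as in the proof of Theorem 1, and let $H=\{x\in L: a^kx=b_k\}$. As $b_k\ne0$, this is a hyperplane of $L$ that contains $y^*$.

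If row $i$ is tight at $y^*$, then $y^*\in L_{ik}$, and so $x^*\in L_{ik}$. Since $x^*\notin N$, we get $L_{ik}=L$, so row $i$ is tight on all of $H$. The other rows are strict at $y^*$. Therefore $P$ contains a neighborhood of $y^*$ in $H$, and $\dim(P\cap H)=\dim(L)-1$.

An optimal solution $(\gamma,\gamma_0)$ has $\gamma y^*=\gamma_0\neq0$. The inequality $\gamma x\le\gamma_0$ holds on that neighborhood and is tight at $y^*$, so it is tight on $H$. The affine space $\{x\in L:\gamma x=\gamma_0\}$ thus contains $H$ but not $0$, so it equals $H$. Hence $(\gamma,\gamma_0)$ defines the face $P\cap H$, which is a facet because $\dim(L)=\dim(P)$. □

*Remark 1* In [3], "almost surely" refers to a random boundary point $y^*$ rather than a random $x^*$. This reading is also covered. Indeed, $x^*\in N$ if and only if $y^*\in N$, and $y^*$ lies on one of the finitely many hyperplanes $H$ given by the rows with $b_k\neq0$. Each such $H$ spans $L$, so it lies in none of the subspaces that make up $N$. Thus $N\cap H$ has measure zero in $H$.

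## 5 Further aspects

### 5.1 Other positions of the origin

Propositions 5 and 6 of [3] allow the origin to lie anywhere, provided that (3) has an optimal solution other than 0 and 1. The same argument covers this case, with a sign added.

**Proposition 2** *Assume that (3) has an optimal solution $\psi^*\ne0,1$. Let $y^*=x^*/\psi^*$, and let $\sigma\in\{-1,1\}$ be the sign of $\psi^*-1$.*

1. *The point $y^*$ is on the boundary of $P$, the optimal value of (1) is $|\psi^*-1|$, and its optimal face is $\{(\gamma,\sigma)\in\Gamma^{<>}(P):\gamma y^*=\sigma\}$.*

2. *If $x^*\notin N$, every optimal solution of (1) defines a facet of $P$ when $x^*\in\operatorname{aff}(P)$, and the improper face when $x^*\notin\operatorname{aff}(P)$.*

*Proof* 1\. Some row $k$ of (3) is tight at $\psi^*$ and violated at $\psi=1$, since otherwise a small step from $\psi^*$ towards 1 would be feasible. Thus $b_k\psi^*=a^kx^*>b_k$, so $b_k$ is nonzero and has sign $\sigma$. As $y^*\in P$ and $a^ky^*=b_k\neq0$, the point $y^*$ is on the boundary of $P$.

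The chain (6) holds with $|\psi^*-1|$ as its last term. Equality holds throughout if and only if $\gamma y^*=\gamma_0=\sigma$, and $(a^k,b_k)/|b_k|$ satisfies this condition.

2\. We have $x^*\in L\setminus N$, $a^ky^*=b_k\ne0$, and $\gamma y^*=\gamma_0\ne0$ for every optimal solution. From these facts alone, the proof of Proposition 1 shows that every optimal solution defines a face of dimension $\dim(L)-1$.

The points $0$, $x^*$, $y^*$ are distinct and collinear, and $y^*\in P$. So $x^*\in\operatorname{aff}(P)$ if and only if $0\in\operatorname{aff}(P)$. In that case $\dim(L)=\dim(P)$ and the face is a facet. Otherwise $\dim(L)=\dim(P)+1$ and the face is $P$. □

*Remark 2* In [3, Proposition 5] the optimal face is written with the single condition $\gamma y^*=\gamma_0$, and $\gamma_0=\sigma$ is listed as a further property. The latter must be read as part of the definition, because $(0,0)$ satisfies the former and is not optimal.

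### 5.2 Extended formulations

In applications one often has $P=\{x:\exists w\text{ s.t. }Cx+Dw\le d\}$. One then solves (1) with the constraints

$$\gamma=uC,\qquad uD=0,\qquad ud\le\gamma_0,\qquad -1\le\gamma_0\le1,\qquad u\ge0.$$

By Farkas' lemma these describe the same set $\Gamma^{<>}(P)$. A projection of a polyhedron is a polyhedron, so $P$ also has a description $Ax\le b$, and the results above apply unchanged. That description occurs only in the analysis and need not be computed.

## 6 Two small examples

*Example 1* Let $P=[-1,1]^2$ with its four usual rows. Then $N$ consists of the two axes and the two diagonals. For $x^*=(3,2)$, formula (4) gives $\psi^*=3$, and the only optimal solution is the facet $x_1\le1$.

For $x^*=(2,2)\in N$, we get $\psi^*=2$ and $y^*=(1,1)$. The optimal solutions are $tx_1+(1-t)x_2\le1$ for $0\le t\le1$, and those with $0<t<1$ define only a vertex. So Proposition 1 needs an exceptional set.

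*Example 2* The split disjunction of Fischetti, Lodi and Tramontani [5] discussed in [3, Example 1] leads to

$$P=\{x:\ 0\le x_1\le1,\ \ x_2\ge0,\ \ -x_1+4x_2\le1\},\qquad x^*=(1/2,1).$$

Here the origin is a vertex of $P$. The rows with positive right-hand side give the ratios $1/2$ and $7/2$, so $\psi^*=7/2$. The set $N$ consists of the two axes and the line $x_1=2x_2$, and does not contain $x^*$. By Proposition 2, the LP returns the facet $-x_1+4x_2\le1$. The weaker cuts $x_2\le1/2$ and $-x_1+2x_2\le1$, which other normalizations produce, have the smaller ratios $2$ and $3/2$.

## 7 Final remarks

The proof of Theorem 1 uses the definition of relative interior, the maximum of finitely many numbers, and the chain (6). Two limitations should be kept in mind.

- Formula (4) is a tool for the proof. It gives no faster algorithm when $P$ is known only through an extended formulation, since the rows of $Ax\le b$ are then unavailable.
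- As in [3], the guarantee that every optimal solution defines a facet holds only outside a set of measure zero. The points generated by a cutting plane algorithm are not random and may lie in $N$.
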